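# A three-parameter uniqueness and turnpike theorem for a class of second order variational problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We consider the minimal mean energy of scalar functions for the integrands $f(w,w',w'')$ of Marcus and Zaslavski, which are strictly convex in $w''$ and satisfy smoothness and growth conditions. We prove that a periodic minimizer is determined, up to translation, by the averages of $w$, $w^2$ and $w'^2$. For every such $f$, and all $a$ in an open subset of full measure of $\mathbb R\times(0,\infty)^2$, the integrand $f+a_1w+a_2w^2+a_3w'^2$ has a unique, nondegenerate periodic minimizer and the strong turnpike property. If $f\in C^3$, the turnpike property can fail only on countably many Lipschitz surfaces. When only the potential is varied, uniqueness, nondegeneracy and the turnpike property hold on an open dense set, and almost surely for an explicit random analytic perturbation. Uniqueness and the turnpike property were previously known on a residual set of potentials.

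*Key words:* Periodic minimizers, turnpike properties, second variation, generic uniqueness.

## 1. INTRODUCTION

This paper is concerned with the minimizers, on long intervals $D$, of the functional
$$I^f(D;v)=\int_D f(v,v',v'')\,dt,\qquad v\in W^{2,1}(D).$$
Write $X_v=(v,v')$ and $V_v=(v,v',v'')$. We consider the problems
$$(P_T^{y,y'})\qquad \inf\{I^f((0,T);v):\ X_v(0)=y,\ X_v(T)=y'\}$$
and
$$(P_\infty)\qquad \mu(f)=\inf\{J^f(v):\ v\in W^{2,1}_{loc}[0,\infty)\},\qquad J^f(v)=\liminf_{T\to\infty}\frac{I^f((0,T);v)}{T}.$$
They come from the theory of second order materials of Leizarowitz and Mizel [7] and of Coleman, Marcus and Mizel [2].

We work in the class introduced by Marcus and Zaslavski in [9, Sec. 2]. Let $\mathfrak M$ be the set of functions $f=f(x,p,r)\in C^2(\mathbb R^3)$ such that $f_p\in C^2$, $f_r\in C^3$, $f_{rr}>0$ and
$$f\ge c_1|x|^\alpha-c_2|p|^\beta+c_3|r|^\gamma-c_4,\tag{1.1}$$
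$$|f|+|\nabla f|\le M_f(|x|+|p|)(1+|r|^\gamma).\tag{1.2}$$
Here $M_f$ is a continuous function, $c_i>0$, $1\le\beta<\alpha$, $\beta\le\gamma$ and $\gamma>1$. The constants may depend on $f$.

For elements of $\mathfrak M$ we write $f_n\to f$ if the constants $\alpha,\beta,\gamma,c_i$ can be taken the same for all of them, and $f_n-f$ is a function of $(x,p)$ which tends to zero in $C^2_{loc}(\mathbb R^2)$.

The principal examples are $F_\phi=\phi(x)+G(p,r)$. Here $G\in C^4$ is fixed, with
$$G_{rr}>0,\qquad G\ge|r|^\gamma-b_1|p|^\beta-b_0,\qquad |G|+|\nabla G|\le M_G(|p|)(1+|r|^\gamma),$$
and the potential $\phi$ ranges over
$$\mathfrak L=\{\phi\in C^2(\mathbb R):\ \phi(x)\ge b_3|x|^\alpha-b_2\}.$$
The $b_i$ are positive, $M_G$ is continuous, and $\mathfrak L$ carries the $C^2_{loc}$ topology.

For every $f\in\mathfrak M$, problem $(P_\infty)$ has a periodic minimizer [7, 14]. Constants count as periodic functions, and uniqueness is always understood up to translation. Zaslavski [15] obtained a generic turnpike theorem by perturbing the whole integrand. Marcus and Zaslavski [9] showed that it is enough to perturb the potential: uniqueness and the turnpike property hold on a residual subset of $\mathfrak L$. They also hold for $\phi+s\theta$, $0<s<1$, where $\theta$ is constructed from the minimizers of $F_\phi$. Later work describes the limit sets of locally optimal minimizers [10] and the asymptotics of the value function [16].

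We show that the space of perturbations can be taken three-dimensional, and the same for all integrands.

*For every $f\in\mathfrak M$, the integrand $f+a_1x+a_2x^2+a_3p^2$ has a unique periodic minimizer and the strong turnpike property for all $a$ in an open subset of full measure of $\mathbb R\times(0,\infty)^2$.*

We also replace the residual subset of $\mathfrak L$ in [9] by an open dense one.

Let us compare this with what is known for first order Tonelli Lagrangians. Generic uniqueness of the minimizing measure is due to Mañé [8], and Bernard [1] showed that it fails only on a countably rectifiable set of codimension one. We use their idea of reading uniqueness from the differentiability of the minimal value, together with a Fubini argument as in Morris [12]. Generic hyperbolicity and periodicity were studied in [5, 4, 3]. Du, Su and Thieullen [6] obtain a single hyperbolic closed orbit for an open dense set of $C^2$ potentials.

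These works use infinite-dimensional spaces of perturbations, and an orbit is made hyperbolic by penalizing the distance from it. That device is not available here. A potential $\theta(x)$ which leaves a nonconstant minimizer in place is constant on its range, and so does not change the second variation. Our main new ingredient is instead Theorem 3.1, according to which three averages determine a periodic minimizer, together with its infinitesimal form.

To state the results we need some definitions. A function $v$ is *good* if $I^f((0,T);v)-T\mu(f)$ is bounded for $T>0$. The set of limit points of $X_v(t)$ as $t\to\infty$ is denoted by $\Omega(v)$. The mean of a periodic function is denoted by $\langle\cdot\rangle$.

**DEFINITION 1.1** ([9]). – The integrand $f$ has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ is the same for all good $v$. Let $w$ be a periodic minimizer with period $\tau>0$. Then $f$ has the *strong turnpike property* (STP) if, for every $\epsilon>0$ and every bounded $K\subset\mathbb R^2$, there is $L>0$ with the following property. Whenever $v$ solves $(P_T^{y,y'})$ with $y,y'\in K$, and $L\le s\le T-L-\tau$, there is $s'$ such that
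$$|X_v(s+t)-X_w(s'+t)|\le\epsilon,\qquad 0\le t\le\tau .$$

Let $w$ be a nonconstant periodic minimizer with minimal period $\tau$. It is of class $C^4$ (Lemma 2.1). For $z\in C^2(\mathbb R/\tau\mathbb Z)$ and $\lambda>0$, the mean energy of $t\mapsto z(\lambda t)$ is
$$\mathcal J_f(z,\lambda)=\langle f(z,\lambda z',\lambda^2z'')\rangle .$$
This $C^2$ functional is minimal at $(w,1)$. Let $Q(\zeta,\nu)\ge0$ be its second variation there. By translation invariance, $Q(w',0)=0$. Finally, put $\chi(x)=x^2/(1+x^2)$.

**DEFINITION 1.2.** – A nonconstant periodic minimizer $w$ is *nondegenerate* if $Q$ vanishes only on the multiples of $(w',0)$. A constant minimizer $\xi$ is *nondegenerate* if it is also a minimizer for $f-\epsilon\chi(x-\xi)$, for some $\epsilon>0$. The integrand $f$ is *regular* if it has a unique periodic minimizer and this minimizer is nondegenerate.

**THEOREM 1.1.** – *A regular integrand $f\in\mathfrak M$ has (ATP) and (STP). If $f$ is regular and $f_n\to f$, then $f_n$ is regular for all large $n$.*

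For $f\in\mathfrak M$ put
$$f_a=f+a_1x+a_2x^2+a_3p^2,\qquad a\in A,$$
where $A=\mathbb R^3$ if $\alpha>2$ and $\gamma\ge2$, and $A=\mathbb R\times(0,\infty)^2$ otherwise. Then $f_a\in\mathfrak M$, with constants that are locally uniform in $a$. By a *Lipschitz surface* we mean a Lipschitz image of a subset of $\mathbb R^2$.

**THEOREM 1.2.** – *Let $f\in\mathfrak M$.*

*(i) The set of $a\in A$ for which $f_a$ is regular is open and of full Lebesgue measure in $A$.*

*(ii) The set of $a\in A$ for which $f_a$ has more than one periodic minimizer is covered by countably many Lipschitz surfaces.*

*(iii) If $f\in C^3$, the same is true of the set of $a\in A$ for which $f_a$ does not have (STP).*

The dimension in (ii) and (iii) cannot be lowered. Indeed, for $f=r^2+p^2+(x^2-1)^2$ there are two constant minimizers whenever $a_1=0$, $a_2<2$, $a_3>-1$. This example also shows that $a_1$ cannot be dropped. We do not know whether $a_2$ or $a_3$ can.

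For perturbations of the potential alone, give $\Sigma=[0,1]^{\mathbb N}$ the product topology and the product Lebesgue measure, and put
$$\theta_\sigma(x)=\sum_{n\ge1}\frac{\sigma_n}{n!}\,(1+e^{-x})^{-n},\qquad\sigma\in\Sigma.$$
These functions are nonnegative and real analytic. Their derivatives of each order $k\ge 0$ are bounded, uniformly in $\sigma$.

**THEOREM 1.3.** – *(i) Let $f\in\mathfrak M$ and $s>0$. Then $f+s\theta_\sigma$ is regular for all $\sigma$ in an open subset of $\Sigma$ of measure one.*

*(ii) For every $G$ as above, the set of $\phi\in\mathfrak L$ for which $F_\phi$ is regular is open and dense in $\mathfrak L$.*

For the standard models (see [2, 11]), scaling gives more.

**COROLLARY 1.1.** – *(i) Let $b>0$ and $\phi\in\mathfrak L$, with $\alpha>2$. Then $r^2-bp^2+c\,\phi(x)+a_1x+a_2x^2$ is regular for all $(c,a_1,a_2)$ in an open subset of full measure of $(0,\infty)\times\mathbb R^2$.*

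*(ii) The integrand $r^2-bp^2+(x^2-1)^2-hx$ is regular for all $(b,h)$ in an open subset of full measure of $\mathbb R^2$.*

Theorem 1.1 is proved in Section 2 and the other results in Section 3. Two auxiliary statements, Lemmas A and B, are proved in the appendices.

## 2. STABILITY OF REGULAR INTEGRANDS

We begin with the known results that will be used. By [7] (see [9, Prop. 2.1]), for each $f\in\mathfrak M$ there is a continuous function $\pi^f$ on $\mathbb R^2$ such that
$$\Gamma^f(D;v):=I^f(D;v)-|D|\mu(f)+\pi^f(X_v(T_2))-\pi^f(X_v(T_1))\ge0\tag{2.1}$$
for every bounded $D=(T_1,T_2)$ and every $v\in W^{2,1}(D)$. This quantity is additive in $D$. If $v$ has period $|D|$, it equals $|D|(J^f(v)-\mu(f))$.

We call $u\in W^{2,1}_{loc}(\mathbb R)$ *perfect* if $X_u$ is bounded and $\Gamma^f(D;u)=0$ for all $D$. Thus the periodic minimizers are exactly the periodic perfect functions.

**PROPOSITION 2.1** ([9]). – *Let $f\in\mathfrak M$.*

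*(a) Two perfect functions with $X_{u_1}(0)=X_{u_2}(0)$ coincide.*

*(b) During one minimal period, starting at a point of minimum, a nonconstant periodic minimizer first increases strictly and then decreases strictly.*

*(c) If $v$ is good, then $X_v$ is bounded. Each point of $\Omega(v)$ equals $X_u(0)$ for a perfect $u$ with $X_u(\mathbb R)\subset\Omega(v)$.*

*(d) Suppose that $f$ has (ATP). Then it has (STP). Moreover, if $f_n\to f$ and $w_n,w$ are periodic minimizers for $f_n,f$, then for every $T>0$*
$$\sup_s\,\min_{s'}\,\max_{0\le t\le T}|X_{w_n}(s+t)-X_w(s'+t)|\to0 .$$

*(e) If $f_n\to f$ and $w_n$ is a periodic minimizer for $f_n$, then the functions $X_{w_n}$ are uniformly bounded. Consequently $\mu(f_n)\to\mu(f)$.*

Parts (a), (b) and (c) are Lemmas 2.8, 3.1 and 2.5 of [9], together with [14, Prop. 3.1]. Our convergence implies convergence in the uniformity [9, (2.1)]. Hence (d) follows from Theorems 2.1 and 2.2 of [9], applied with a period of $w$ larger than $T$.

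For (e), note that some unit interval $D_n$ satisfies $I^{f_n}(D_n;w_n)\le\mu(f_n)\le f_n(0,0,0)$. By [9, Lemma 2.2], $X_{w_n}$ is uniformly bounded on $D_n$. Then [9, Prop. 2.2], applied over a whole number of periods, gives a uniform bound everywhere. It follows that $|\mu(f_n)-\mu(f)|$ is at most the maximum of $|f_n-f|$ on a fixed compact set.

**LEMMA 2.1.** – *A perfect function $u$ is of class $C^4$, and*
$$P_2=f_r(V_u),\qquad P_1=f_p(V_u)-P_2'$$
*satisfy $P_1'=f_x(V_u)$. If $f_n\to f$, $u_n$ is perfect for $f_n$, and the $X_{u_n}$ are uniformly bounded, then so are $u_n''$ and $u_n'''$.*

*Proof.* – By (2.1), $u$ minimizes $I^f(D;\cdot)$ with its own boundary data on each unit interval $D$. Comparison with a cubic polynomial and (1.1) bound $\int_D|u''|^\gamma$. By (1.2), $\nabla f(V_u)$ is bounded in $L^1(D)$, and the Euler–Lagrange equation $P_1'=f_x(V_u)$ holds in distributions.

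Thus $P_2$ is the sum of an affine function and a function bounded in $W^{1,1}(D)$. The affine part is bounded because $P_2$ is bounded in $L^1(D)$. So $P_2$ is continuous, and $P_1,P_2$ are bounded.

Since $f_{rr}>0$ and $f$ is superlinear in $r$, we can solve for $u''=\rho(u,u',P_2)$ with $\rho\in C^3(\mathbb R^3)$. Hence $u''$, then $P_2'$, and then $u'''$ are continuous and bounded. Now $P_2'\in C^1$, so $u\in C^4$. All the bounds are uniform along $f_n\to f$, since $\rho$ does not depend on $n$. □

In particular, every sequence of translates of a perfect function has a subsequence converging in $C^2_{loc}$ to a perfect function.

**LEMMA 2.2.** – *If $u$ is perfect and not constant, then all zeros of $u'$ are simple.*

*Proof.* – Let $h$ be smooth, with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. The function $u_\epsilon(t)=u(t+\epsilon h(t))$ has the same boundary data on $(0,2-\epsilon)$ as $u$ has on $(0,2)$. By (2.1), $\int_0^{2-\epsilon}(f(V_{u_\epsilon})-\mu(f))\,dt$ is minimal at $\epsilon=0$. Differentiation gives
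$$f(V_u)-\mu(f)=P_1u'+P_2u''$$
at $t=2$, and hence everywhere by translation.

If $u'(t_0)=u''(t_0)=0$, then $f(u(t_0),0,0)=\mu(f)$. So the constant $u(t_0)$ is perfect, and it equals $u$ by Proposition 2.1(a). □

By an *arch* we mean the graph, in the $(x,p)$-plane, of a continuous function on a compact interval (its *base*) which vanishes exactly at the two endpoints. The intermediate value theorem gives the following fact.

$(\ast)$ *If two disjoint arches lie on the same side of the $x$-axis, then their bases are disjoint or one lies in the interior of the other. In the second case, over the smaller base, the arch with the larger base is strictly farther from the axis.*

Let $w$ be a nonconstant periodic minimizer with range $[m,M]$. By Proposition 2.1(b) and Lemma 2.2, in one minimal period $X_w$ runs once through two arches $p=h^+(x)\ge0$ and $p=-h^-(x)\le0$ with base $[m,M]$. At the two turning points $w''\ne0$.

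The next statement is due to Zaslavski. It is quoted from a preprint in the proof of [9, Th. 3.2], so we give a proof in Appendix A.

**LEMMA A.** – *If $f\in\mathfrak M$ has a unique periodic minimizer, and it is not constant, then $f$ has (ATP).*

**LEMMA 2.3.** – *Let $w$ be a nonconstant, nondegenerate periodic minimizer with minimal period $\tau$, and let*
$$Y=\{(\zeta,\nu)\in H^2(\mathbb R/\tau\mathbb Z)\times\mathbb R:\ \langle\zeta w'\rangle=0\}.$$
*Then there is $c>0$ such that $Q(\zeta,\nu)\ge c(\|\zeta\|_{H^2}^2+\nu^2)$ on $Y$.*

*Proof.* – Put $W=(\zeta,\zeta'+\nu w',\zeta''+2\nu w'')$. With the derivatives of $f$ evaluated at $V_w$,
$$Q(\zeta,\nu)=\big\langle D^2f[W,W]+2\nu f_p\zeta'+f_r(4\nu\zeta''+2\nu^2w'')\big\rangle .$$
So $Q$ extends to a nonnegative form on $H^2\times\mathbb R$. It is the sum of $\langle f_{rr}\zeta''^2\rangle$ and a weakly sequentially continuous form.

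A zero $(\zeta,\nu)$ of $Q$ lies in the kernel of the associated bilinear form. Testing with pairs $(\psi,0)$ gives $(f_{rr}\zeta''+k_0)''=k_1'+k_2$, with $k_0$ continuous and $k_1,k_2\in L^2$. Hence $\zeta\in C^2$. By nondegeneracy, $Q>0$ on $Y\setminus\{0\}$.

Suppose that $Q(\zeta_j,\nu_j)\to0$ for unit vectors in $Y$. By weak lower semicontinuity, every weak limit is zero. Then $\langle f_{rr}\zeta_j''^2\rangle\to0$, so the vectors tend to zero in norm, a contradiction. □

For constant minimizers we use two elementary formulas. Let $\eta\in C^2$ be periodic. If $g\in\mathfrak M$ and $g_x(\xi,0,0)=0$, Taylor's formula gives
$$J^g(\xi+\eta)-g(\xi,0,0)=E_g(\xi;\eta):=\int_0^1(1-s)\big\langle D^2g(V_{\xi+s\eta})[V_\eta,V_\eta]\big\rangle\,ds.\tag{2.2}$$
We use the notation $E_g$ for this integral at any $\xi$.

Next, let $H(t)$ be a symmetric $3\times3$ matrix with the same period as $\eta$, with $|H|\le C$ and $H_{33}\ge1/C$. Young's inequality and $\langle\eta'^2\rangle=-\langle\eta\eta''\rangle$ give
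$$\langle H[V_\eta,V_\eta]\rangle\ge c\langle|V_\eta|^2\rangle-C'\langle\eta^2\rangle,\tag{2.3}$$
where $c,C'>0$ depend on $C$ but not on the period.

*Proof of Theorem 1.1.* – Let $w$ be the periodic minimizer of $f$.

*Case 1: $w$ is not constant.* Lemma A gives (ATP), and (STP) follows. Assume that $w$ is maximal at $0$.

The second variation of $\mathcal J_{f_n}$ at $(z,\lambda)$ is the mean of a quadratic form in $(\zeta,\zeta',\zeta'',\nu)$. Its coefficients are uniformly close to those of $Q$ when $n$ is large and $(z,\lambda)$ is close to $(w,1)$ in $C^2\times\mathbb R$. By Lemma 2.3 there is a ball $\mathcal U\subset C^2\times\mathbb R$ about $(w,1)$ such that, for large $n$, this second variation is positive definite on $Y$ at every point of $\mathcal U$. Hence $\mathcal J_{f_n}$ is strictly convex on $\mathcal U\cap Y$.

Let $w_n$ be any periodic minimizer for $f_n$, translated so as to be maximal at $0$. By Proposition 2.1(d) and Lemma 2.1, $w_n\to w$ in $C^2_{loc}$. The minimal period $\tau_n$ of $w_n$ is the second positive zero of $w_n'$. Since the zeros of $w'$ are simple, $\tau_n\to\tau$. Thus $w_n(t)=z_n(\lambda_nt)$, with $\lambda_n=\tau/\tau_n$ and $(z_n,\lambda_n)\to(w,1)$ in $C^2\times\mathbb R$.

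The function $s\mapsto\langle w(\cdot+s)w'\rangle$ changes sign at $0$. So, after translations tending to zero, $(z_n,\lambda_n)\in\mathcal U\cap Y$. It is then the only minimum point of $\mathcal J_{f_n}$ in that set. As the $w_n$ were arbitrary, the periodic minimizer of $f_n$ is unique for large $n$.

The second variation at $(z_n,\lambda_n)$ is nonnegative, and positive definite on the hyperplane $Y$. So its kernel is spanned by $(z_n',0)$. The linear substitution $(z,\lambda)\mapsto(z(\lambda_n\cdot),\lambda/\lambda_n)$ turns this into the nondegeneracy of $w_n$.

*Case 2: $w\equiv\xi$.* Choose $\epsilon>0$ so that $\xi$ is a minimizer for $g=f-\epsilon\chi(x-\xi)$. Then $\mu(g)=\mu(f)$. We obtain (ATP) as in [9, Th. 3.2]. If $v$ is good for $f$, then (2.1) for $g$ gives $\int_0^\infty\chi(v-\xi)\,dt<\infty$. Since $v'$ is bounded, $v(t)\to\xi$. By Proposition 2.1(c), $\Omega(v)=\{(\xi,0)\}$. So (ATP) and (STP) hold.

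Minimality for $g$ implies $\langle D^2f(\xi,0,0)[V_\eta,V_\eta]\rangle\ge2\epsilon\langle\eta^2\rangle$ for all periodic $\eta\in C^2$. Together with (2.3), this gives $c>0$, independent of the period, such that
$$\langle D^2f(\xi,0,0)[V_\eta,V_\eta]\rangle\ge c\langle|V_\eta|^2\rangle.\tag{2.4}$$
In particular $f_{xx}(\xi,0,0)>0$, so $f_n(\cdot,0,0)$ has a critical point $\xi_n$ for large $n$, with $\xi_n\to\xi$.

Let $g_n$ be either $f_n$ or $f_n-\chi(x-\xi_n)/n$, and let $\xi_n+\eta_n$ be any periodic minimizer for $g_n$. Since $g_n\to f$, Proposition 2.1(d) shows that $X_{\eta_n}\to0$ uniformly. The third derivatives are bounded, so also $\eta_n''\to0$ uniformly. By (2.2) and (2.4), for large $n$,
$$0\ge E_{g_n}(\xi_n;\eta_n)\ge\tfrac c4\langle|V_{\eta_n}|^2\rangle .$$
Thus $\xi_n$ is the only periodic minimizer for both choices of $g_n$. This says that $f_n$ is regular. □

## 3. PROOFS OF THEOREMS 1.2 AND 1.3

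We first prove a result which holds for every integrand of the class.

**THEOREM 3.1.** – *Let $w_1,w_2$ be periodic minimizers for $f\in\mathfrak M$ such that*
$$\langle w_1\rangle=\langle w_2\rangle,\qquad\langle w_1^2\rangle=\langle w_2^2\rangle,\qquad\langle w_1'^2\rangle=\langle w_2'^2\rangle .$$
*Then $w_2$ is a translate of $w_1$.*

*Proof.* – If one of them is constant, both have variance zero and they coincide. Otherwise let $\tau_i$, $[m_i,M_i]$ and $h_i^\pm$ be their minimal periods, ranges and arches.

Suppose that they are not translates. By Proposition 2.1(a), their phase curves are disjoint. Both ranges contain the common mean. So by $(\ast)$ we may assume that
$$[m_1,M_1]\subset(m_2,M_2),\qquad h_2^\pm>h_1^\pm\ \text{ on }[m_1,M_1].$$
Put $q(x)=(x-m_1)(M_1-x)$. The substitution $x=w_i(t)$ gives
$$\tau_i\langle w_i'^2\rangle=\int_{m_i}^{M_i}(h_i^++h_i^-)\,dx,\qquad \tau_i\langle q(w_i)\rangle=\int_{m_i}^{M_i}q\Big(\frac1{h_i^+}+\frac1{h_i^-}\Big)dx .$$
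The first integral is larger for $i=2$. Hence $\tau_2>\tau_1$.

The second integral is smaller for $i=2$, because $q$ is positive inside $[m_1,M_1]$ and negative outside. Since $q$ is quadratic, $\langle q(w_2)\rangle=\langle q(w_1)\rangle>0$. Hence $\tau_2<\tau_1$, a contradiction. □

The rest of the argument runs as follows. Lemmas 3.1 and 3.2 show that a nontrivial zero of $Q$ changes one of the three averages to first order. Lemma 3.3 shows that this cannot happen where $\mu$ has finite second derivatives with respect to the parameters, which by concavity is almost everywhere. Lemma 3.4 deals with constant minimizers.

In the next two lemmas, $w$ is a nonconstant periodic minimizer with minimal period $\tau$ and range $[m,M]$. A *null direction* is a pair $(\zeta,\nu)\in C^2(\mathbb R/\tau\mathbb Z)\times\mathbb R$ with $Q(\zeta,\nu)=0$ which is not a multiple of $(w',0)$.

The first lemma is a linearized form of Proposition 2.1(a). Its proof adapts the classical corner argument for Jacobi's condition.

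**LEMMA 3.1.** – *If $(\zeta,\nu)$ is a null direction, then*
$$N=w'\zeta'-w''\zeta+\nu w'^2$$
*has no zeros.*

*Proof.* – Suppose, after a translation, that $N(0)=0$. This number is the determinant of the vectors $(w',w'')(0)$ and $(\zeta,\zeta'+\nu w')(0)$, and the first vector is nonzero. The zeros of $Q$ form a linear space. So, subtracting a multiple of $(w',0)$, we may assume that
$$\zeta(0)=0,\qquad\zeta'(0)+\nu w'(0)=0 .$$
Put
$$\lambda_\epsilon=1+\epsilon\nu,\qquad z_\epsilon=w+\epsilon\zeta/\lambda_\epsilon,\qquad v_\epsilon(t)=z_\epsilon(\lambda_\epsilon t).$$
Then $X_{v_\epsilon}(0)=X_w(0)$. Moreover $v_\epsilon=w+\epsilon\eta+o(\epsilon)$ in $C^2_{loc}$, where $\eta(t)=\zeta(t)+\nu tw'(t)$.

Since $Q(\zeta,\nu)=0$, we have $J^f(v_\epsilon)-\mu(f)=o(\epsilon^2)$. As $\Gamma^f$ is nonnegative and additive, $\Gamma^f(D;v_\epsilon)=o(\epsilon^2)$ for every bounded interval $D$.

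Let $u_\epsilon$ equal $w$ for $t\le0$ and $v_\epsilon$ for $t\ge0$, and let $\eta_+=\eta\mathbf 1_{t>0}$. Then $u_\epsilon=w+\epsilon\eta_++o(\epsilon)$ in $W^{2,\infty}_{loc}$, and $\Gamma^f(D;u_\epsilon)=o(\epsilon^2)$. Write
$$B(\eta,\psi)=\int D^2f(V_w)[V_\eta,V_\psi]\,dt .$$
For $\psi\in C_c^\infty(D)$, the Euler–Lagrange equation for $w$ gives
$$\begin{aligned}0\le\Gamma^f(D;u_\epsilon+\epsilon\psi)&=\Gamma^f(D;u_\epsilon)+I^f(D;u_\epsilon+\epsilon\psi)-I^f(D;u_\epsilon)\\&=\epsilon^2\big(B(\eta_+,\psi)+\tfrac12B(\psi,\psi)\big)+o(\epsilon^2).\end{aligned}$$
Replacing $\psi$ by small multiples of either sign, we find that $B(\eta_+,\psi)=0$ for all $\psi\in C_c^\infty(\mathbb R)$.

Put $(l_1,l_2,l_3)=D^2f(V_w)V_{\eta_+}$ and $l=l_2-l_3'$. The last identity says that $l'=l_1$ in distributions. Since $f_{rr}>0$, the function $\eta_+''$ is a linear combination of $\eta_+,\eta_+',l_3$ with continuous coefficients. So $(\eta_+,\eta_+',l,l_3)$ is a locally Lipschitz solution of a homogeneous linear first order system with continuous coefficients. It vanishes for $t<0$, and hence everywhere.

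Thus $\zeta(t)=-\nu tw'(t)$ for $t>0$. As $\zeta$ is periodic, $\nu=0$ and $\zeta=0$, a contradiction. □

For $\theta\in C^1(\mathbb R^2)$, the derivative of $\langle\theta(z,\lambda z')\rangle$ at $(w,1)$ in the direction $(\zeta,\nu)$ is
$$\delta\theta=\big\langle\theta_x(X_w)\zeta+\theta_p(X_w)(\zeta'+\nu w')\big\rangle .$$

**LEMMA 3.2.** – *Let $(\zeta,\nu)$ be a null direction. Then:*

*(i) the numbers $\delta(x)$, $\delta(x^2)$, $\delta(p^2)$ are not all zero;*

*(ii) $\delta q\ne0$ for some smooth function $q=q(x)$.*

*Proof.* – By Lemma 3.1 we may assume that $N>0$. Integration by parts gives $\langle N\rangle=2\langle w'\zeta'\rangle+\nu\langle w'^2\rangle$. Therefore
$$\delta(p^2)=\langle N\rangle+\nu\langle w'^2\rangle.\tag{3.1}$$

Let $q$ be smooth with $q(m)=q(M)=0$. Between turning points,
$$\Big(\frac{q(w)\zeta}{w'}\Big)'=q'(w)\zeta+q(w)\Big(\frac N{w'^2}-\nu\Big).$$
At a turning point $w'$ has a simple zero, while $q(w)$ vanishes at least to second order. So $q(w)/w'^2$ is bounded and $q(w)/w'$ tends to zero there. Integration yields
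$$\delta q=\Big\langle q(w)\Big(\nu-\frac N{w'^2}\Big)\Big\rangle.\tag{3.2}$$

If $\delta(p^2)=0$, then $\nu<0$ by (3.1). Then (3.2) gives $\delta q<0$ for $q=(x-m)(M-x)$. This proves (i).

For (ii), take a nonzero $q\ge0$ in $C_c^\infty(m,M)$, supported so close to $M$ that $N/w'^2>\nu$ wherever $q(w)\neq0$. Again $\delta q<0$. □

Call a smooth function $\theta(x,p)$ *tame at $f$* if there is $C$ such that, for all small $|s|$, we have $f+s\theta\in\mathfrak M$ and
$$\mu(f+s\theta)+\mu(f-s\theta)-2\mu(f)\ge-Cs^2.\tag{3.3}$$
The next lemma is a version of a familiar principle of optimization: a second order bound on the value function forces quadratic growth at the minimizer.

**LEMMA 3.3.** – *Let $\theta$ be tame at $f$. Then $\langle\theta(X_w)\rangle$ is the same for all periodic minimizers $w$. If $w$ is nonconstant, then $\delta\theta=0$ for each of its null directions.*

*Proof.* – Fix a periodic minimizer $w$ and put $\bar\theta=\langle\theta(X_w)\rangle$. Since $\mu(f-s\theta)\le\mu(f)-s\bar\theta$, inequality (3.3) gives $\mu(f+s\theta)\ge\mu(f)+s\bar\theta-Cs^2$. So there is $s_0>0$ such that, for every periodic $v$,
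$$J^f(v)-\mu(f)+s\big(\langle\theta(X_v)\rangle-\bar\theta\big)\ge-Cs^2,\qquad|s|\le s_0 .$$
If $v$ is a minimizer, this forces $\langle\theta(X_v)\rangle=\bar\theta$.

If $(\zeta,\nu)$ is a null direction, take $v(t)=(w+\epsilon\zeta)((1+\epsilon\nu)t)$ and $s=k\epsilon$. Divide by $\epsilon^2$ and let $\epsilon\to0$. This gives $k\,\delta\theta\ge-Ck^2$ for every real $k$, so $\delta\theta=0$. □

**LEMMA 3.4.** – *Let $f\in\mathfrak M$, and let $\kappa\in C^\infty(\mathbb R)$ satisfy $\kappa'>0$. Let $O\subset\mathbb R^2$ be an open set on which $f^a=f+a_1\kappa(x)+a_2\kappa(x)^2$ belongs to $\mathfrak M$, with locally uniform constants. Then the set of $a\in O$ for which $f^a$ has a degenerate constant minimizer has measure zero.*

*Proof.* – A constant minimizer $\xi$ is a critical point of $f^a(\cdot,0,0)$. Hence
$$a=\Psi(\xi,a_2):=\Big(-\frac{f_x(\xi,0,0)}{\kappa'(\xi)}-2a_2\kappa(\xi),\ a_2\Big).$$
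Let $S$ be the set of $(\xi,a_2)\in\Psi^{-1}(O)$ such that $\xi$ is a degenerate minimizer for $g=f^{\Psi(\xi,a_2)}$. It is defined by the conditions
$$\mu(g)=g(\xi,0,0),\qquad\mu\big(g-\chi(x-\xi)/k\big)<g(\xi,0,0),\quad k=1,2,\dots$$
So it is a Borel set, by Proposition 2.1(e).

For $s>0$ we have
$$f^{\Psi(\xi,a_2+s)}=f^{\Psi(\xi,a_2)}+s(\kappa(x)-\kappa(\xi))^2-s\kappa(\xi)^2.$$
Also $(\kappa(x)-\kappa(\xi))^2\ge c(\xi)\chi(x-\xi)$ for some $c(\xi)>0$. Hence, if $\xi$ is a minimizer at $(\xi,a_2)$, it is a nondegenerate minimizer at $(\xi,a_2+s)$.

Thus $S$ meets each line $\xi=\text{const}$ at most once, and has measure zero. The set in the statement is $\Psi(S)$, and $\Psi$ is of class $C^1$. □

The following refinement is proved in Appendix B.

**LEMMA B.** – *If $f\in\mathfrak M\cap C^3$, the set of $a\in A$ for which $f_a$ has a degenerate constant minimizer is covered by countably many Lipschitz surfaces.*

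*Proof of Theorem 1.2.* – (i) Openness follows from Theorem 1.1.

The function $a\mapsto\mu(f_a)$ is concave, being the infimum over periodic $v$ of the affine functions $J^{f_a}(v)$. A concave function of one variable has a second order expansion almost everywhere. So, on each line parallel to a coordinate axis, the corresponding one of $x$, $x^2$, $p^2$ is tame at $f_a$ for almost every $a$. Tameness is a Borel condition on $a$, since $\mu$ is continuous. By Fubini's theorem, the set $A'$ on which all three functions are tame is a Borel set of full measure.

Let $a\in A'$. By Lemma 3.3 and Theorem 3.1, $f_a$ has a unique periodic minimizer. If it is nonconstant, it is nondegenerate by Lemmas 3.3 and 3.2(i).

So at every point of the Borel set
$$Z=\{a\in A':\ f_a\text{ is not regular}\}$$
there is a degenerate constant minimizer. Lemma 3.4, applied to $f+a_3p^2$ with $\kappa(x)=x$, shows that every slice $a_3=\text{const}$ of $Z$ has measure zero. Hence $Z$ has measure zero.

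(ii) For each periodic minimizer $w$ of $f_a$, the vector $(\langle w\rangle,\langle w^2\rangle,\langle w'^2\rangle)$ is a supergradient at $a$ of the concave function $a\mapsto\mu(f_a)$. By Theorem 3.1, the periodic minimizer is therefore unique wherever this function is differentiable. The points where a concave function on an open convex subset of $\mathbb R^3$ is not differentiable are covered by countably many Lipschitz surfaces [13].

(iii) Outside the sets in (ii) and in Lemma B, the periodic minimizer is unique, and it is either nonconstant or a nondegenerate constant. In the first case (STP) follows from Lemma A and Proposition 2.1(d). In the second it follows from Theorem 1.1. □

*Proof of Theorem 1.3.* – In both parts, openness follows from Theorem 1.1.

(i) Put $\kappa(x)=(1+e^{-x})^{-1}$. The function $\sigma\mapsto\mu(f+s\theta_\sigma)$ is continuous, and concave in each coordinate. As before, there is a Borel set $\Sigma'$ of measure one on which all the powers $\kappa^n$, $n\ge1$, are tame at $f+s\theta_\sigma$.

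Let $\sigma\in\Sigma'$. Polynomials in $\kappa$ are dense in $C^1$ on each compact interval. By Lemma 3.3, all periodic minimizers therefore have the same distribution of values. In particular they have the same maximum $M$. Their phase curves all contain $(M,0)$, so they are translates of each other by Proposition 2.1(a).

If the minimizer is nonconstant, a null direction would satisfy $\delta q=0$ for all $q\in C^1(\mathbb R)$, by Lemma 3.3 and density. This contradicts Lemma 3.2(ii), so the minimizer is nondegenerate.

Thus the points of $\Sigma'$ where regularity fails form a Borel set on which there is a degenerate constant minimizer. By Lemma 3.4, its slices with $\sigma_3,\sigma_4,\dots$ fixed have measure zero. Fubini's theorem gives (i).

(ii) Let $\phi\in\mathfrak L$. For each $s>0$, part (i) provides $\sigma$ such that $F_{\phi+s\theta_\sigma}$ is regular. Since $\theta_\sigma\ge0$, we have $\phi+s\theta_\sigma\in\mathfrak L$. As $s\to0$, the perturbations tend to zero uniformly on $\mathbb R$, together with each of their derivatives. □

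*Proof of Corollary 1.1.* – For $k,d,\ell>0$, the substitution $w(t)=d\,u(\ell t)$ shows that $f$ is regular if and only if $k\,f(dx,d\ell p,d\ell^2r)$ is regular. Additive constants play no role.

(i) Take $d=1$, $\ell=c^{1/4}$, $k=1/c$. The integrand becomes $(r^2+\phi)_{\tilde a}$ with
$$\tilde a=(a_1/c,\ a_2/c,\ -bc^{-1/2}).$$
The map $(c,a_1,a_2)\mapsto\tilde a$ is a diffeomorphism onto $\mathbb R^2\times(-\infty,0)$. Theorem 1.2(i) applies with $A=\mathbb R^3$.

(ii) Let $f=r^2+x^4$, and take $d=\ell^2$, $k=\ell^{-8}$. The integrand with parameters $(b,h)$ is regular if and only if $f_a$ is regular for
$$a=(-h\ell^{-6},\,-2\ell^{-4},\,-b\ell^{-2}).$$
The map $(b,h,\ell)\mapsto a$ is a diffeomorphism of $\mathbb R^2\times(0,\infty)$ onto $\{a_2<0\}$. So the product of the exceptional set of $(b,h)$ with $(0,\infty)$ is relatively closed and has measure zero. The assertion follows. □

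## APPENDIX A

*Proof of Lemma A.* – By Proposition 2.1(c), it is enough to show that every perfect function is periodic.

No constant is perfect. So a perfect function $u$ cannot be monotone on a half line, since its translates would then converge to a perfect constant. By Lemma 2.2, the zeros of $u'$ are simple. They therefore form an increasing sequence $(t_k)_{k\in\mathbb Z}$ with $t_k\to\pm\infty$ as $k\to\pm\infty$.

Put $e_k=u(t_k)$ and $K_k=u([t_k,t_{k+1}])$. The curves $X_u([t_k,t_{k+1}])$ are arches with bases $K_k$, lying alternately above and below the axis.

Suppose that $u$ is not periodic. Then $X_u$ is injective by Proposition 2.1(a). So the $e_k$ are distinct, and $(\ast)$ applies to $K_k$ and $K_{k+2}$. The intervals $K_k$ and $K_{k+1}$ lie on the same side of their common endpoint $e_{k+1}$, so one is a proper subset of the other.

Assume that $K_{k+1}\subset K_k$. Then the endpoint $e_{k+2}$ of $K_{k+2}$ is interior to $K_k$. By $(\ast)$, $K_{k+2}$ lies in the interior of $K_k$. It does not contain $e_{k+1}$, so $K_{k+2}\subset K_{k+1}$.

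Hence there are two possibilities. Either $(K_k)$ is strictly monotone, or it increases strictly up to some index $j$ and decreases strictly afterwards. In both cases $K_k$ converges to compact intervals $K_\pm$ as $k\to\pm\infty$.

Let $u_\pm$ be $C^2_{loc}$ limits of subsequences of $u(t_k+\cdot)$ as $k\to\pm\infty$. They are perfect, so $u_\pm'$ has infinitely many zeros, all simple. Each of these is a limit of critical points of the translates. So every critical value of $u_\pm$ is an endpoint of $K_\pm$.

Thus $X_{u_\pm}$ is not injective. It follows that $u_\pm$ is a nonconstant periodic minimizer with range $K_\pm$. By uniqueness, $K_-=K_+$.

This excludes the first possibility. In the second, $K_-\subset K_{j-1}$ and $K_+\subset K_{j+1}$. But $e_j\in K_{j-1}\setminus K_{j+1}$ and $e_{j+1}\in K_{j+1}\setminus K_{j-1}$. By $(\ast)$, $K_{j-1}$ and $K_{j+1}$ are disjoint, which contradicts $K_-=K_+$. □

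## APPENDIX B

*Proof of Lemma B.* – For $y=(\xi,a_2,a_3)$ put
$$\Phi(y)=\big(-f_x(\xi,0,0)-2a_2\xi,\ a_2,\ a_3\big).$$
Let $S$ be the set of $y\in\Phi^{-1}(A)$ such that $\xi$ is a degenerate minimizer for $f_{\Phi(y)}$. The set in the lemma is $\Phi(S)$, and $\Phi$ is locally Lipschitz. So it suffices to show that each point of $S$ has a neighborhood $U$ such that, for some $L$,
$$|\tilde a_2-a_2|\le L\big(|\tilde\xi-\xi|+|\tilde a_3-a_3|\big),\qquad y,\tilde y\in S\cap U.\tag{B.1}$$

Consider the integrands
$$g=f_{\Phi(\tilde y)}-\epsilon\chi(x-\tilde\xi),\qquad\tilde y\in U,\quad0<\epsilon<\epsilon_0.$$
If $U$ and $\epsilon_0$ are small, their periodic minimizers are uniformly bounded in $C^2$. Otherwise a sequence of them would contradict Proposition 2.1(e) and Lemma 2.1. Below, $C$ denotes constants independent of $y,\tilde y,\epsilon$.

Let $y,\tilde y\in S\cap U$, and let $\tilde\xi+\eta$ be a periodic minimizer for $g$. By degeneracy, $\tilde\xi$ is not a minimizer for $g$. So $\eta\not\equiv0$.

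Both $\tilde\xi+\eta$ and $\tilde\xi$ solve the Euler–Lagrange equation of $g$. Testing both equations with $\eta$ and subtracting, we get
$$\langle H[V_\eta,V_\eta]\rangle=0,\qquad H=\int_0^1D^2g(V_{\tilde\xi+s\eta})\,ds.$$
By (2.3),
$$\langle|V_\eta|^2\rangle\le C\langle\eta^2\rangle.\tag{B.2}$$

Now $\xi$ is a minimizer for $f_{\Phi(y)}$, and $\tilde\xi+\eta$ is one for $g$. Using (2.2) and $\chi(\eta)\le\eta^2$, we obtain
$$E_f(\tilde\xi;\eta)+(\tilde a_2-\epsilon)\langle\eta^2\rangle+\tilde a_3\langle\eta'^2\rangle\ \le\ 0\ \le\ E_f(\xi;\eta)+a_2\langle\eta^2\rangle+a_3\langle\eta'^2\rangle .$$
Since $f\in C^3$ and $V_\eta$ is uniformly bounded,
$$|E_f(\tilde\xi;\eta)-E_f(\xi;\eta)|\le C|\tilde\xi-\xi|\,\langle|V_\eta|^2\rangle .$$
Combining these inequalities with (B.2) and dividing by $\langle\eta^2\rangle$ gives
$$\tilde a_2-a_2\le\epsilon+C\big(|\tilde\xi-\xi|+|\tilde a_3-a_3|\big).$$
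Let $\epsilon\to0$, and then exchange $y$ and $\tilde y$. This proves (B.1). □
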